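\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\im}{im}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\title{On the maximum rank of Jacobians of nonlinear\\
time-invariant networks of a given pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks $x(t+1)=\sigma(Ax(t)+Bu(t)+b)$ in which one smooth
scalar function $\sigma$ acts on all components, the patterns of the constant
matrices $A$ and $B$ are fixed, and their nonzeros and the vector $b$ are free.
We prove that if $\sigma$ is not affine, then for every submatrix of the
Jacobian of the trajectory with respect to the initial state and the inputs,
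the maximum rank equals the maximum number of disjoint paths in the dynamic
graph, which is the bound given by the term rank. For affine $\sigma$ this is
false. If $\sigma$ is analytic on $\RR$ and not affine, it follows that generic
target accessibility and generic local observability from arbitrary samples are
decided by a maximum flow.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The equations of a linear system $x(t+1)=Ax(t)+Bu(t)$, written down for $k$
consecutive steps, form a Toeplitz block matrix
\begin{equation}
\label{e:toeplitz}
\begin{pmatrix}
H_1&H_0\\
&\ddots&\ddots\\
&&H_1&H_0
\end{pmatrix},
\qquad H_0=(I\;\;0),\quad H_1=-(A\;\;B).
\end{equation}
Many questions about the system ask for the rank of this matrix after some
columns have been deleted. Let $S$ be a set of components of
$x(0),u(0),\dots,u(k-1)$, let $Y$ be a set of components of $x(1),\dots,x(k)$,
and let $J_{Y,S}$ be the Jacobian of the latter with respect to the former.
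Controllability and observability, their indices, the control of selected
target states, and observation from irregular samples are all expressed by the
ranks of the matrices $J_{Y,S}$. Each of these ranks differs by a known
constant from the rank of a submatrix of \eqref{e:toeplitz}.

The structural approach \cite{Lin74,DCW03} seeks to read such ranks from the
patterns of $A$ and $B$, whose nonzeros are taken to be independent parameters.
The term rank of the submatrix of \eqref{e:toeplitz} yields the bound
\begin{equation}
\label{e:inequal}
\max\,\rank J_{Y,S}\le\lambda(S,Y),
\end{equation}
where $\lambda(S,Y)$ is the maximum number of disjoint paths from $S$ to $Y$ in
the \emph{dynamic graph}, that is, the graph of the system unrolled in time.
The bound is attained if the parameters may be chosen anew in each step. In a
time-invariant system, however, every parameter occurs $k$ times, and terms of
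a determinant may cancel for all parameter values. Thus \eqref{e:inequal} can
be strict, even for output controllability \cite{MurotaPoljak90,Poljak92},
which is the property underlying the target control of networks \cite{GLDB14}.

The networks to which the structural approach is applied are usually not
linear, and one may ask whether the cancellations are caused by time invariance
or by linearity. We answer this question for the recurrent networks
\begin{equation}
\label{e:network}
x(t+1)=\sigma\bigl(Ax(t)+Bu(t)+b\bigr),
\end{equation}
where $A$ and $B$ are constant matrices of a given pattern, $b$ is a free
constant vector, and $\sigma$ is a prescribed scalar function of class
$C^\infty$ that is applied to each component. The maximum in \eqref{e:inequal}
is now taken over the parameters, the initial state and the inputs. Our result,
Theorem~\ref{th:main}, is the following.
\begin{quote}
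\emph{Equality holds in \eqref{e:inequal} for all patterns and all $k$, $S$
and $Y$ if and only if $\sigma$ is not affine.}
\end{quote}
So every smooth nonlinearity, be it $\tanh z$, $z/(1+z)$ or just $z^2$, gives a
time-invariant network all the ranks of a time-varying one. If $\sigma$ is
analytic on $\RR$ and not affine, these ranks are attained for almost all
parameters and trajectories. The nonlinear counterparts of the questions listed
above then have exact graph-theoretic answers; see Corollary~\ref{cor:control}.

For linear systems, equality of maximum rank and term rank is known for
particular matrices. Edmonds \cite{Edmonds67} treated matrices without repeated
parameters, and Poljak treated powers of a matrix \cite{Poljak89} and the full
controllability matrix \cite{Poljak90}. Rei{\ss}ig \cite{Reissig04}, whose
paper is our starting point, proved equality for all block lower triangular
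Toeplitz block matrices and pointed out the relevance of their submatrices.
Iwata and Shimizu \cite{IwataShimizu07} determined the sums of the minimal
indices of a generic pencil.

For nonlinear systems, accessibility and observability of the whole state of
\eqref{e:network} were studied in \cite{AlbertiniDaiPra95,AlbertiniSontag94},
for numerical weights and under independence conditions on $\sigma$. Structural
conditions for the whole state of continuous-time systems with arbitrary
nonlinearities are given in \cite{AAM20}. Vizuete and Hendrickx \cite{VH25}
obtain full rank for certain Jacobians of acyclic nonlinear networks from
disjoint paths in the graph itself. Their proof specializes to linear
functions, and so it does not reach the cases in which linear systems fall
short of the bound. Closest to our result is the theorem of Riis and Gadouleau
\cite{RiisGadouleau10} that networks with shared coding functions
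asymptotically attain their min-cut over large finite alphabets, although
linear functions need not; see also \cite{Gadouleau18}. There the functions are
constructed for the given network and route messages by headers. Here $\sigma$
is given in advance, and the number of parameters does not grow with $k$.

The proof, given in section~\ref{sec:results}, has two steps. A grading of
formal power series shows that a cancellation forces $\sigma'$ to be rational,
and a rescaling then reduces the problem to integer powers and the logarithm.
These functions are excluded directly. For positive powers we use optimal
primal and dual solutions of an assignment problem, as \cite{Reissig04} does.
The new point is that the exponent $\kappa$ discounts the cost of an arc at
time $t$ by the factor $\kappa^{-t}$, which tells the repeated occurrences of a
parameter apart.

\section{Preliminaries}
\label{sec:prelim}

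A \emph{pattern} consists of disjoint finite sets $V$ of states and $U$ of
inputs and a set $E\subseteq(V\cup U)\times V$. Each $e=(j,i)\in E$ carries a
parameter $a_e=a_{i,j}$, and each $i\in V$ carries a parameter $b_i$. Thus the
vector $a$ lists the nonzeros of $(A\;\;B)$.

For $k\ge1$, the vertices of the \emph{dynamic graph} are the \emph{sources},
which are the elements of $(V\times\{0\})\cup(U\times\{0,\dots,k-1\})$, and the
\emph{inner vertices}, which form the set
\[
N=V\times\{1,\dots,k\}.
\]
For each $e=(j,i)\in E$ and $1\le t\le k$ there is an arc of \emph{type} $e$
from $(j,t-1)$ to $(i,t)$. For $v=(i,t)$ we write $t(v)=t$ and $b_v=b_i$. We
put $a_{v,u}=a_e$ if there is an arc $u\to v$ of type $e$, and $a_{v,u}=0$ if
there is no such arc. The network \eqref{e:network} with \emph{activation}
$\sigma$ then reads
\begin{equation}
\label{e:rec}
z_v=b_v+\sum_u a_{v,u}x_u,\qquad x_v=\sigma(z_v)\qquad(v\in N).
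\end{equation}
The values $x_s$ at the sources are free and form the vector $\xi$. We call
$(a,b,\xi)$ \emph{admissible} if all $z_v$ lie in the domain of $\sigma$. For a
set $S$ of sources and a set $Y\subseteq N$, let
\[
J_{Y,S}=\left(\partial x_y/\partial x_s\right)_{y\in Y,\,s\in S}.
\]
A \emph{linking} is a set of pairwise vertex-disjoint directed paths, and
$\lambda(S,Y)$ is the maximum size of a linking from $S$ to $Y$.

Let $|S|=|Y|$. For $Y\subseteq Q\subseteq N$, put
\[
P(Q)=S\cup(Q\setminus Y),\qquad A_Q=(a_{v,u})_{v\in Q,\,u\in P(Q)}.
\]
We call $Q$ \emph{linked} if it is the set of vertices in $N$ used by some
linking of size $|S|$ from $S$ to $Y$. The following expansion is standard.

\begin{lemma}
\label{lem:expansion}
Let $|S|=|Y|$ and $g_v=\sigma'(z_v)$. Then, with signs that depend only on $Q$,
\begin{equation}
\label{e:expansion}
\det J_{Y,S}=\sum_{Q\text{ linked}}\pm\det A_Q\prod_{v\in Q}g_v .
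\end{equation}
For each linked $Q$, $\det A_Q$ is a nonzero polynomial in $a$, and all linked
sets have the same cardinality.
\end{lemma}

\begin{proof}
Let $M=(M_S\;\;M_N)$ be the matrix of size $N\times(S\cup N)$ with entries
$M_{v,u}=\delta_{v,u}-g_va_{v,u}$. Then $\det M_N=1$, and differentiation of
\eqref{e:rec} gives $M_N^{-1}M=(-J_{N,S}\;\;I)$. Hence
$\det J_{Y,S}=\pm\det M'$, where $M'$ is $M$ without the columns in $Y$. Expand
$\det M'$ by linearity in each row, and let $Q$ be the set of rows in which the
summand $-g_va_{v,u}$ is chosen. This gives \eqref{e:expansion}, with the sum
taken over all $Q\supseteq Y$.

The matrix $A_Q$ is block diagonal. Its block $t$ has the vertices of $Q$ at
time $t$ as rows and those of $P(Q)$ at time $t-1$ as columns. No parameter
occurs twice within a block. So $\det A_Q\ne0$ iff there is a bijection
$P(Q)\to Q$ along arcs, that is, iff $Q$ is linked. Finally, a linked set has
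$\sum_{y\in Y}t(y)-\sum_{s\in S}t(s)$ elements.
\end{proof}

In particular, a nonzero minor requires a linking, which proves
\eqref{e:inequal}. The matrix $M'$ has the pattern of a submatrix of
\eqref{e:toeplitz}, and it has full term rank iff a linked set exists. If the
arcs of a linear system carry independent indeterminates, then distinct
linkings give distinct monomials, and \eqref{e:inequal} is an equality.

We shall also read \eqref{e:rec} formally. Let $\varphi\in\CC[[z]]$ with
$\varphi(0)=0$. With $\varphi$ in place of $\sigma$, \eqref{e:rec} defines
$z_v$ and $x_v$ as elements of the ring
\[
\mathcal R=\CC[a][[b,\xi]],
\]
and Lemma~\ref{lem:expansion} remains valid. For fixed $S$ and $Y$ with
$|S|=|Y|$, we denote $\det J_{Y,S}\in\mathcal R$ by $\Delta_\varphi$ and call
$\varphi$ \emph{singular} if $\Delta_\varphi=0$.

Let $\sigma$ be smooth or holomorphic near a point $\zeta$, and let
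$\sigma_\zeta$ be the Taylor series of $\sigma(\zeta+z)-\sigma(\zeta)$. For
every $a$, the choice
\begin{equation}
\label{e:equilibrium}
b_i=\zeta-\sigma(\zeta)\sum_{j:\,(j,i)\in E}a_{i,j},\qquad
x_s=\sigma(\zeta)\ \text{ for all sources $s$}
\end{equation}
gives the constant trajectory $z_v=\zeta$. The deviations from it satisfy
\eqref{e:rec} with the activation $\sigma(\zeta+z)-\sigma(\zeta)$. Therefore
$\Delta_{\sigma_\zeta}$ is the Taylor series of $\det J_{Y,S}$ with respect to
$(b,\xi)$ at the point \eqref{e:equilibrium}. In particular, if $\sigma$ is
holomorphic and $\sigma_\zeta$ is singular, then $\det J_{Y,S}$ vanishes for
all $(a,b,\xi)$ near the point given by $a=0$ and \eqref{e:equilibrium}.

\begin{lemma}
\label{lem:closure}
\begin{enumerate}
\item A coefficientwise limit of singular series is singular.
\item If $\varphi$ is singular, then so is $\alpha\varphi(\beta z)$ for all
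$\alpha,\beta\in\CC\setminus\{0\}$.
\item If $\varphi$ is singular, $\varphi'$ is a rational function and
$\zeta\in\CC$ is not a pole of $\varphi'$, then the series $\varphi_\zeta$
defined by $\varphi_\zeta(0)=0$ and $\varphi_\zeta'(z)=\varphi'(\zeta+z)$ is
singular.
\end{enumerate}
\end{lemma}

\begin{proof}
Each coefficient of $\Delta_\varphi$ is a polynomial in finitely many
coefficients of $\varphi$, which gives the first claim. For
$\psi(z)=\alpha\varphi(\beta z)$ we have
$\Delta_\psi(a,b,\xi)=\Delta_\varphi(\alpha\beta a,\beta b,\xi/\alpha)$, which
gives the second. In the third, $\varphi$ converges, so $\det J_{Y,S}$ vanishes
in a neighborhood of $(a,b,\xi)=0$. This neighborhood contains the points
\eqref{e:equilibrium} for small $a$ and $\zeta$. Hence the coefficients of
$\Delta_{\varphi_\zeta}$, as a series in $(b,\xi)$, vanish for small $a$ and
$\zeta$. They are polynomial in $a$ and rational in $\zeta$, and so they vanish
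identically.
\end{proof}

\section{Results}
\label{sec:results}

In the following four propositions, the pattern, $k$, $S$ and $Y$ are fixed,
and
\[
|S|=|Y|=\lambda(S,Y)\ge1,
\]
so that a linked set exists. A vertex is \emph{active} if it is a source or can
be reached from a source, and \emph{idle} otherwise. Linked sets consist of
active vertices. For idle $v$, the series $x_v$ does not involve $\xi$. We
denote by $\mathcal C$ the $\CC$-subalgebra of $\mathcal R$ generated by $a$,
$b$, $\xi$ and the series $x_v$ with $v$ idle.

By \eqref{e:expansion}, a singular series satisfies a relation that has degree
at most one in each $g_v$. We first turn any such relation into an equation in
a single variable.

\begin{proposition}
\label{prop:relation}
Let $\varphi,\psi\in\CC[[z]]$ with $\varphi(0)=0$ and $\varphi'(0)\ne0$, and
let $z_v\in\mathcal R$ be defined by the activation $\varphi$. Let $F$ be a
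nonzero polynomial over $\mathcal C$ in variables $X_v$, indexed by the active
inner vertices, of degree at most $d$ in each variable. If $F$ vanishes at
$X_v=\psi(z_v)$, then
\[
p_0+p_1\psi+\dots+p_d\psi^d=0
\]
for some $p_0,\dots,p_d\in\CC[z]$ that are not all zero.
\end{proposition}

\begin{proof}
Among all such polynomials, choose $F$ with the fewest variables, and let $W$
be the set of their indices. Then $W\ne\emptyset$. Fix a source $s$ from which
some vertex of $W$ can be reached. We call the vertices that can be reached
from $s$, including $s$, \emph{descendants}.

Assign distinct numbers $\theta_e\in\{1,k+1,(k+1)^2,\dots\}$ to the types
$e\in E$, let $\Theta$ be the largest of them, and give each arc of type $e$
the length $\theta_e$. A path has at most $k$ arcs, so its length determines
how often it uses each type. If the path starts at $s$, these numbers determine
its last vertex $(i,t)$. Indeed, $t$ is given by the number of arcs, and $i$ is
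found by comparing, for each element of $V\cup U$, how often it is entered and
how often it is left. Hence the lengths $\ell_v$ of the longest paths from $s$
to the descendants $v$ are pairwise distinct. Let $v^*$ be the descendant in
$W$ for which $\ell_v$ is largest, and put $\ell^*=\ell_{v^*}>0$.

We give the variables of $\mathcal R$ the following weights: $-\theta_e$ to
$a_e$, $\ell^*$ to $x_s$, and $L=\ell^*+k\Theta+1$ to all other components of
$\xi$ and to all $b_i$. The weight of a monomial is the sum of the weights of
its factors. We call a series \emph{tame} if, for every bound, only finitely
many of its monomials have a weight below that bound. The tame series form a
ring. If $f$ is tame and all its monomials have positive weight, then $\chi(f)$
is tame for every $\chi\in\CC[[z]]$. Put
\[
\omega_v=
\begin{cases}
\ell^*-\ell_v,&\text{if $v$ is a descendant,}\\
L-t(v)\Theta,&\text{otherwise.}
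\end{cases}
\]
In the second case $\omega_v>\ell^*$. We have $\omega_v<L$ for all $v\in N$,
and
\begin{equation}
\label{e:weights}
\omega_u-\theta_e\ge\omega_v\qquad\text{for each arc $u\to v$ of type $e$.}
\end{equation}
If $v$ is a descendant, equality holds in \eqref{e:weights} iff $u\to v$ is the
last arc of a longest path from $s$ to $v$.

By \eqref{e:rec}, \eqref{e:weights} and induction on $t(v)$, the following
holds for every vertex $v$ with $\omega_v>0$. The series $x_v$, and $z_v$ if
$v\in N$, are tame, and their monomials have weight at least $\omega_v$. If $v$
is also a descendant, the part of $x_v$ of weight $\omega_v$ is
\[
\varphi'(0)^{t(v)-t(s)}\,x_s\sum_\pi a^\pi ,
\]
where $\pi$ runs through the longest paths from $s$ to $v$, and $a^\pi$ is the
product of the parameters along $\pi$. Here we have used that the nonlinear
terms of $\varphi(z_v)$ have weight at least $2\omega_v>\omega_v$.

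Now $\omega_{v^*}=0$, and $\omega_u>0$ for all predecessors $u$ of $v^*$ by
\eqref{e:weights}. Therefore
\[
z_{v^*}=\mu x_s+(\text{terms of positive weight})
\]
with a nonzero polynomial $\mu\in\CC[a]$. So $\psi(z_{v^*})$ has no terms of
negative weight, and its part of weight zero is $\psi(\mu x_s)$. On the other
hand, $\omega_v>0$ if $v$ is idle or $v\in W\setminus\{v^*\}$. Hence the
elements of $\mathcal C$ and the series $\psi(z_v)$ with
$v\in W\setminus\{v^*\}$ are tame.

Write $F=\sum_{j=0}^dF_jX_{v^*}^j$, and let $f_j$ be the value of $F_j$ at
$X_v=\psi(z_v)$. The series $f_j$ are tame, and by the minimality of $W$ they
are not all zero. Let $\nu$ be the least weight of a monomial in any $f_j$, and
let $q_j$ be the part of $f_j$ of weight $\nu$. The $q_j$ are polynomials in
$(a,b,\xi)$, not all zero. The part of weight $\nu$ of the equation
$\sum_jf_j\psi(z_{v^*})^j=0$ is
\[
\sum_{j=0}^dq_j\,\psi(\mu x_s)^j=0 .
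\]
This is an identity of power series in $x_s$ whose coefficients are polynomials
in the other variables. Substitute complex numbers for those variables such
that $\mu$ and some $q_j$ remain nonzero, and put $z=\mu x_s$.
\end{proof}

We next treat integer powers, over the complex numbers. In both cases we
construct trajectories that depend holomorphically on prescribed values $x_Y$,
with the parameters and the sources outside $S$ held fixed. This gives a local
right inverse of the map $x_S\mapsto x_Y$, so that $\det J_{Y,S}\ne0$. The
first construction combines the tropical form of Cramer's rule \cite{RST05}
with a deformation to binomial equations as in \cite{HuberSturmfels95}.

\begin{proposition}
\label{prop:positive}
Let $\sigma(z)=z^\kappa$ with an integer $\kappa\ge2$. Then $\det J_{Y,S}\ne0$
for some complex $(a,b,\xi)$.
\end{proposition}

\begin{proof}
Set $b$ and the sources outside $S$ to zero, and put $C=S\cup N$. Every
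solution $w\in\CC^C$ of
\begin{equation}
\label{e:power}
w_v=\sum_{u\in C}a_{v,u}w_u^\kappa\qquad(v\in N)
\end{equation}
gives a trajectory $x_u=w_u^\kappa$.

Choose real numbers $\theta_e$ $(e\in E)$ and $\omega_y$ $(y\in Y)$ that are
linearly independent over $\mathbb Q$. Let $G$ be the bipartite graph with a
row $r_v$ for each $v\in N$, the column set $C$, and the following edges. There
is an edge $\{r_v,v\}$ of cost $c(r_v,v)=0$ for each $v\in N$. For each arc
$u\to v$ of type $e$ with $u\in C$, there is an edge $\{r_v,u\}$ of cost
\[
c(r_v,u)=\theta_e\kappa^{-t(v)}.
\]
We call the latter edges \emph{proper}. Of any two edges at the same row, at
least one is proper.

Let $\gamma$ be a sum of the costs of distinct edges, taken with signs $\pm1$,
in which at least one proper edge occurs. Then
\begin{equation}
\label{e:generic}
\gamma\ne\omega_y-\omega_{y'}\ \text{ for all $y,y'\in Y$, and in particular }
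\gamma\ne0 .
\end{equation}
Indeed, distinct arcs of one type belong to distinct times. So the coefficient
of some $\theta_e$ in $\gamma$ is a nonempty signed sum of distinct powers of
$\kappa$. As $\kappa\ge2$, the largest of these powers exceeds the sum of the
others, and the coefficient is not zero.

A linking from $S$ onto $Y$ gives a matching of all rows onto $C\setminus Y$:
match $r_v$ to the predecessor of $v$ if $v$ lies on the linking, and to $v$
otherwise. Among all matchings of the rows onto $C\setminus Y$, choose one of
minimum cost, and let $m(r)$ be the column matched to $r$. Form an auxiliary
digraph on $C$ that has, for each row $r$ and each neighbor $u\ne m(r)$ of $r$,
an arc from $u$ to $m(r)$ of length $c(r,u)-c(r,m(r))$. No arc enters $Y$. A
directed cycle corresponds to an alternating cycle in $G$. Its length is
nonnegative by the choice of the matching, and hence positive by
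\eqref{e:generic}.

For $u\in C\setminus Y$, let $\omega_u$ be the minimum, over all $y\in Y$ and
all auxiliary paths from $y$ to $u$, of $\omega_y$ plus the length of the path.
Let $\omega_u=\infty$ if there is no such path. For every row $r$,
\begin{equation}
\label{e:bellman}
c(r,m(r))+\omega_{m(r)}=\min_{u\ne m(r)}\bigl(c(r,u)+\omega_u\bigr),
\end{equation}
where $u$ runs through neighbors of $r$. If this minimum is finite, it is
attained at only one column, which we call $n(r)$. For otherwise there would be
two optimal paths to $m(r)$, starting at some $y,y'\in Y$, with different last
arcs. Both are simple, as cycles have positive length. In their lengths,
matching edges have the sign $-1$ and all other edges have the sign $+1$. Thus
common edges cancel in the difference of the lengths, while two edges at the
row $r$ remain. This contradicts \eqref{e:generic}. It follows that the arcs
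$n(r)\to m(r)$ form a forest that is rooted in $Y$ and spans the columns with
finite $\omega_u$.

For real $\varepsilon>0$, put
\[
a_e=\varepsilon^{\theta_e},\qquad
w_u=
\begin{cases}
\varepsilon^{\kappa^{t(u)}\omega_u}\,\eta_u,&\text{if $\omega_u<\infty$,}\\
0,&\text{otherwise.}
\end{cases}
\]
In the equation \eqref{e:power} of the row $r=r_v$, the term that belongs to a
neighbor $u$ with $\omega_u<\infty$ then contains $\varepsilon$ with the
exponent $\kappa^{t(v)}(c(r,u)+\omega_u)$. If $\omega_{m(r)}=\infty$, all terms
vanish by \eqref{e:bellman}. Otherwise we divide the equation by the power of
$\varepsilon$ with the least exponent. As $\varepsilon\to0$, its coefficients
then tend to those of an equation of the form
\begin{equation}
\label{e:binomial}
\eta_{m(r)}^{\,p}=\pm\,\eta_{n(r)}^{\,q},\qquad p,q\in\{1,\kappa\}.
\end{equation}
Put $\eta_y=1$ for $y\in Y$ and solve \eqref{e:binomial} along the forest. All
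components of the solution are nonzero. So the Jacobian of \eqref{e:binomial}
with respect to the $\eta_u$, $u\notin Y$, is triangular with a nonzero
diagonal. Apply the implicit function theorem, with the coefficients of the
equations and $\eta_Y$ as parameters. For a fixed small $\varepsilon>0$ it
gives solutions of \eqref{e:power} that depend holomorphically on $\eta_Y$ near
$(1,\dots,1)$. Each $x_y$, $y\in Y$, is a nonzero constant times
$\eta_y^\kappa$, so that $x_Y$ may serve as a local coordinate in place of
$\eta_Y$.
\end{proof}

\begin{proposition}
\label{prop:negative}
Let $\sigma(z)=z^{-m}$ with an integer $m\ge1$. Then $\det J_{Y,S}\ne0$ for
some admissible complex $(a,b,\xi)$.
\end{proposition}

\begin{proof}
Fix a linked set $Q$, put $P=P(Q)$, and fix $a$ with $\det A_Q\ne0$. Let
\[
w_v(x)=b_v+\sum_ua_{v,u}x_u\qquad(v\in N).
\]
Define $\bar x$ by $\bar x_u=1$ for $u\in Y$, $\bar x_u=0$ for
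$u\notin S\cup Q$, and the equations $w_v(\bar x)=0$, $v\in Q$, which determine
$\bar x_P$.

The numbers $\bar x_u$ with $u\in P$ and $w_v(\bar x)$ with $v\in N\setminus Q$
are nonconstant affine functions of $b$. To see this, note that the parameters
$b_v$ with $t(v)=t$ are distinct components of $b$. The values $\bar x_u$ with
$u\in P$ and $t(u)=t-1$ arise from the $b_v$ with $v\in Q$ and $t(v)=t$ by an
invertible affine map, which is given by the block $t$ of $A_Q$. So they are
nonconstant, and for $v\notin Q$ the coefficient of $b_v$ in $w_v(\bar x)$
is $1$. We fix $b$ such that all these numbers are nonzero.

Keep the sources outside $S$ at zero, choose a branch of $x_v^{-1/m}$ near
$\bar x_v\ne0$ for each $v\in Q$, and consider the equations
\begin{align*}
w_v(x)-\varepsilon x_v^{-1/m}&=0&&(v\in Q),\\
x_v-\bigl(\varepsilon/w_v(x)\bigr)^m&=0&&(v\in N\setminus Q).
\end{align*}
They hold for $\varepsilon=0$ and $x=\bar x$. At that point their Jacobian with
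respect to $(x_P,x_{N\setminus Q})$ is
$\left(\begin{smallmatrix}A_Q&*\\0&I\end{smallmatrix}\right)$, which is
nonsingular. So for a fixed small $\varepsilon\ne0$ they have solutions that
depend holomorphically on $x_Y$ near $\bar x_Y$. Each of these satisfies
$w_v(x)\ne0$ and $x_v=(w_v(x)/\varepsilon)^{-m}$ for all $v\in N$. It is
therefore a trajectory for the parameters $a/\varepsilon$ and $b/\varepsilon$.
\end{proof}

\begin{proposition}
\label{prop:log}
The series $\varphi=\log(1+z)$ is not singular.
\end{proposition}

\begin{proof}
Let $\mathbb K$ be the field generated over $\CC$ by $a$, $b$ and the series
$x_v$ with $v$ idle. The components of $\xi$ are algebraically independent over
$\mathbb K$. As $\varphi$ is transcendental over $\CC(z)$,
Proposition~\ref{prop:relation} with $\psi=\varphi$ shows that the series $x_v$
at the active inner vertices are algebraically independent over
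$\mathbb K(\xi)$. Hence all $x_u$ with $u$ active are algebraically independent
over $\mathbb K$.

Put $w_v=1+z_v$, so that $g_v=1/w_v$ and
\[
w_v=\beta_v+\sum_{u\text{ active}}a_{v,u}x_u,\qquad
\beta_v=1+b_v+\sum_{u\text{ idle}}a_{v,u}x_u\in\mathbb K .
\]
Suppose that $\Delta_\varphi=0$. By \eqref{e:expansion},
\begin{equation}
\label{e:logidentity}
\sum_{Q'\text{ linked}}\pm\det A_{Q'}\prod_{v\in N\setminus Q'}w_v=0 ,
\end{equation}
and this remains true if arbitrary elements of $\mathbb K$ are substituted for
the active $x_u$. Fix a linked set $Q$. Substitute $x_u=0$ for active
$u\notin P(Q)$, and choose $x_{P(Q)}$ such that $w_v=0$ for all $v\in Q$. Since
all linked sets have the same cardinality, the terms of \eqref{e:logidentity}
with $Q'\ne Q$ vanish.

For $v\in N\setminus Q$, Cramer's rule and the block structure of $A_Q$ give
\[
w_v\det A_Q=\beta_v\det A_Q+\sum_{v'\in Q,\;t(v')=t(v)}h_{v,v'}\,\beta_{v'},
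\]
where each $h_{v,v'}\in\CC[a]$ is zero or homogeneous of degree $|Q|$. The part
of the right hand side that has degree $|Q|$ in $a$ is obtained by replacing
$\beta_v$ and $\beta_{v'}$ with $1+b_v$ and $1+b_{v'}$. In it, the variable
$b_v$ has the coefficient $\det A_Q\ne0$. Thus $w_v\ne0$ for all
$v\in N\setminus Q$. So the term of \eqref{e:logidentity} with $Q'=Q$ is not
zero, which is a contradiction.
\end{proof}

\begin{theorem}
\label{th:main}
Let $\sigma$ be a real function of class $C^\infty$ on a nonempty open
interval.
\begin{enumerate}
\item If $\sigma$ is not affine, then for every pattern, every $k\ge1$, every
set $S$ of sources and every $Y\subseteq N$,
\[
\max_{(a,b,\xi)}\,\rank J_{Y,S}(a,b,\xi)=\lambda(S,Y),
\]
where $(a,b,\xi)$ runs through the admissible real values. For a given pattern
and given $k$, some $(a,b,\xi)$ attains the maximum for all $S$ and $Y$ at once.
\item If $\sigma$ is analytic on $\RR$ and not affine, then for every pattern,
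almost all $(a,b)$ have the following property: for every $k$ and almost all
$\xi$, the equality $\rank J_{Y,S}=\lambda(S,Y)$ holds for all $S$ and $Y$.
\item If $\sigma$ is affine, then the maximum rank is less than $\lambda(S,Y)$
for a pattern with four states and one input, $k=4$, and suitable $S$ and $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ be not affine. Then $\sigma'$ is strictly monotone on an interval
on which $\sigma''\ne0$, so there is a point $\zeta$ with $\sigma'(\zeta)\ne0$
and $\sigma''(\zeta)\ne0$. Put $\varphi=\sigma_\zeta$. We claim that
$\Delta_\varphi\ne0$ whenever $|S|=|Y|=\lambda(S,Y)\ge1$.

Suppose that $\varphi$ is singular. By Lemma~\ref{lem:expansion},
Proposition~\ref{prop:relation} applies with $\psi=\varphi'$ and $d=1$. Hence
$\varphi'$ is a rational function. It is not constant, so it has a zero or a
pole $\zeta_0\in\CC$. That is,
\[
\varphi'(\zeta_0+w)=w^{\kappa-1}h(w)
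\]
with an integer $\kappa\ne1$ and a function $h$ that is holomorphic and nonzero
at $0$. For small $\varepsilon\ne0$, the series
$\varepsilon^{-\kappa}h(0)^{-1}\varphi_{\zeta_0+\varepsilon}(\varepsilon z)$ is
singular by Lemma~\ref{lem:closure}, and its derivative is
\[
(1+z)^{\kappa-1}\,h\bigl(\varepsilon(1+z)\bigr)/h(0).
\]
Let $\varepsilon\to0$. By the same lemma, the series without constant term
whose derivative is $(1+z)^{\kappa-1}$ is singular.

If $\kappa=0$, this contradicts Proposition~\ref{prop:log}. If $\kappa\ne0$,
then $(1+z)^\kappa-1$ is singular. So for the activation $z^\kappa$, the
function $\det J_{Y,S}$ vanishes on a nonempty open set of complex $(a,b,\xi)$.
Being rational, it vanishes at all admissible points. This contradicts
Proposition~\ref{prop:positive} if $\kappa\ge2$, and
Proposition~\ref{prop:negative} if $\kappa\le-1$. The claim follows.

Now fix the pattern and $k$, and let $D_k(a,b,\xi)$ be the product of the
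determinants $\det J_{Y',S'}$ over all pairs with
$|S'|=|Y'|=\lambda(S',Y')\ge1$. As $\mathcal R$ is an integral domain, the
Taylor series of $D_k$ at \eqref{e:equilibrium} is a nonzero element of
$\mathcal R$. It remains nonzero for some real $a$. Hence $D_k\ne0$ at some
admissible real point. For arbitrary $S$ and $Y$, let $S'$ and $Y'$ be the sets
of the first and the last vertices of a maximum linking. Wherever $D_k\ne0$, we
get $\rank J_{Y,S}\ge|S'|=\lambda(S,Y)$. Together with \eqref{e:inequal}, this
proves the first statement.

If $\sigma$ is analytic on $\RR$, then $D_k$ is a nonzero analytic function on
the whole space, and its zeros form a null set. The second statement follows
from Fubini's theorem, since $k$ takes only countably many values.

For the third, let $U=\{0\}$, $V=\{1,2,3,4\}$, $k=4$ and
\begin{gather*}
E=\{(0,1),(1,2),(0,3),(1,3),(0,4),(2,4)\},\\
S=U\times\{0,1,2,3\},\qquad Y=\{(3,2),(3,4),(4,3),(4,4)\}.
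\end{gather*}
The paths
\begin{gather*}
(0,0)\to(1,1)\to(2,2)\to(4,3),\qquad(0,1)\to(3,2),\\
(0,2)\to(1,3)\to(3,4),\qquad(0,3)\to(4,4)
\end{gather*}
show that $\lambda(S,Y)=4$. Let $\sigma$ be affine and let $u$ denote the
input. Up to additive constants, $x_3(t)=pu(t-1)+qu(t-2)$ for $t\ge2$ and
$x_4(t)=p'u(t-1)+q'u(t-3)$ for $t\ge3$, with coefficients that do not depend on
$t$. Hence
\[
\det J_{Y,S}=\det
\begin{pmatrix}
q&p&0&0\\
0&0&q&p\\
q'&0&p'&0\\
0&q'&0&p'
\end{pmatrix}
=0 .\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:control}
Let $\sigma$ be analytic on $\RR$ and not affine, and fix a pattern with
$V\ne\emptyset$. For almost all $(a,b)$, the following holds.
\begin{enumerate}
\item \emph{(Target accessibility.)} Let $T\subseteq V$. For almost all initial
states, the set of values to which $(x_i(k))_{i\in T}$ can be steered has an
interior point iff
\begin{equation}
\label{e:target}
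\lambda\bigl(U\times\{0,\dots,k-1\},\,T\times\{k\}\bigr)=|T| .
\end{equation}
Condition \eqref{e:target} holds for some $k$ iff it holds for $k=|V|$.
\item \emph{(Observation from samples.)} Let the sources in $S$ be unknown and
the other sources known, and let $Y\subseteq N$ and $v\in N$. Near almost every
$\xi$, the samples $x_Y$ and the known sources determine $x_S$ iff
$\lambda(S,Y)=|S|$, and they determine $x_v$ iff
$\lambda(S,Y\cup\{v\})=\lambda(S,Y)$.
\end{enumerate}
Each of these conditions can be tested in time polynomial in $k$ and the size
of the pattern.
\end{corollary}

\begin{proof}
If \eqref{e:target} holds, then by Theorem~\ref{th:main}, for almost all
initial states the map from the inputs to the target states is a submersion at
some point. If it fails, all points are critical by \eqref{e:inequal}, and the
image is a null set by Sard's theorem. The second statement follows from the
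constant rank theorem, since a rank is locally constant wherever it is maximal.
The numbers $\lambda$ are values of maximum flows with unit vertex capacities.

It remains to bound $k$. Consider the linear system
$x(t)=A_tx(t-1)+B_tu(t-1)$, $t\in\mathbb Z$, of the given pattern, in which all
nonzeros at all times are independent indeterminates. Put $R_0(t)=0$ and
\[
R_{h+1}(t)=A_tR_h(t-1)+\im B_t .
\]
By the remarks after Lemma~\ref{lem:expansion}, the left hand side of
\eqref{e:target} is the dimension of the projection of $R_k(t)$ onto the
coordinates in $T$, for any $t$. We have $R_h(t)\subseteq R_{h+1}(t)$, and
$\dim R_h(t)$ does not depend on $t$. If the dimensions for $h$ and $h+1$
agree, then $R_h(t)=R_{h+1}(t)$ for all $t$, and the recursion shows that the
sequence is constant from there on. This happens for some $h\le|V|$.
\end{proof}

The second statement of Theorem~\ref{th:main} and Corollary~\ref{cor:control}
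also hold for systems $x_i(t+1)=f_i\bigl((x_j(t))_{(j,i)\in E}\bigr)$ in which
the $f_i$ are polynomials of degree at most $d$ with free coefficients, for any
fixed $d\ge2$. Indeed, the bound \eqref{e:inequal} depends only on the pattern
of $M$, the minors are polynomials in the coefficients and $\xi$, and the class
contains the networks with $\sigma(z)=z^2$.

\section{Conclusions}

For discrete-time recurrent networks with one smooth activation, the term rank
bound is attained for all patterns and all submatrices of the Jacobian exactly
when the activation is not affine. In particular, the linking condition, which
is only necessary for output controllability of linear systems, is necessary
and sufficient for generic target accessibility when the activation is analytic
on $\RR$ and not affine.

The results concern ranks, and hence accessibility and local observability
rather than their global versions. It matters that every state is updated
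nonlinearly. If the states $1$ and $2$ of the example in the proof of
Theorem~\ref{th:main} are updated linearly, then an activation at the states
$3$ and $4$ merely scales the rows of $J_{Y,S}$, and the determinant still
vanishes. We do not know whether the theorem extends to networks whose states
have different non-affine activations, and we have not treated continuous time.

\end{document}
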